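# Bounding Matricization Ranks with a Diagonal Submatrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of convolutional arithmetic circuits is commonly measured by the ranks of their tensors when these are arranged as matrices. The central theorem of Cohen, Tamari and Shashua (2018) bounds these ranks from above and below, for an arbitrary mode tree and an arbitrary split of the modes. In this paper we prove that theorem in full with a short argument, which reads both bounds off a single matrix. The size of the matrix gives the upper bound. The lower bound comes from a submatrix that is diagonal for every choice of weights, because distinct standard basis vectors have zero entrywise product. The argument needs no matricized recursion, no weights tailored to the split, and no theory of cuts and flows. It also covers networks with shared weights.

## 1 Introduction

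A basic way to compare two network architectures is to find a quantity that is large for the functions of one, and small for the functions of the other unless its layers are made very wide. For convolutional arithmetic circuits this role is played by *matricization rank*. One splits the inputs into two groups, tabulates the output with one group indexing rows and the other indexing columns, and takes the rank of the table.

Cohen et al. (2016) used this rank to separate deep circuits from shallow ones, and Cohen and Shashua (2017) used it to study pooling geometry. Cohen et al. (2018, theorem 7) then proved upper and lower bounds valid for every binary tree and every split. From these they deduced that interconnecting two dilated convolutional networks can yield an almost quadratic saving in width. Their proof rewrites the network as a recursion on matrices and moves factors out of the recursion one at a time, a technique later reused by Razin et al. (2022).

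Neighboring results express the rank through a minimum cut. Such results are known for convolutional arithmetic circuits (Levine et al. (2017), following Cui et al. (2016)), for general hierarchical tensor formats (Buczyńska (2018)), and for Markov models on phylogenetic trees (Casanellas and Fernández-Sánchez (2011); Snyman et al. (2021)). Their lower bounds rest on a min-max theorem for cuts, or on a recursive construction of special parameters.

We show that the theorem of Cohen et al. (2018) needs none of this machinery. Our proof follows the vectors that travel up the tree, and asks what happens when some of them are replaced by standard basis vectors.

## 2 Summary of Our Analysis and Contributions

In sec. 4 we recall the tree decomposition and write it entry by entry (eq. 2). In this form each node multiplies the messages of its children entrywise, applies a weight matrix, and sends the result to its parent.

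Sec. 5 contains the theorem (theorem 3) and its complete proof. A split of the inputs determines *tiles*, the maximal nodes lying entirely on one side. The output is multilinear in the messages sent by the tiles, and we call its coefficient matrix the *core*. The matricization factors through the core, and has the same rank as the core when the weight matrices are invertible. Two sibling tiles that send different basis vectors annihilate the output, so the core has a large diagonal submatrix.

Our contributions are as follows:

- We give a short, self-contained proof of both bounds of Cohen et al. (2018), under their original hypotheses.
- The same proof shows that one weight setting meets the lower bound for all splits at once, and that the theorem survives weight sharing (corollary 4).
- As a supplement, which theorem 3 does not use, we iterate the argument to obtain the exact rank (claim 6). This is the counterpart of a known formula from phylogenetics, here derived without cuts or disjoint paths.

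## 3 Preliminaries

We write $[N]=\{1,\ldots,N\}$. A *tensor* $\mathcal A$ of order $N$ and dimension $M$ is a real array with entries $\mathcal A_d$, $d\in[M]^N$. For $\mathcal I\subset[N]$ we set $\mathcal I^c=[N]\setminus\mathcal I$, and let $d_{\mathcal I}$ be the restriction of $d$ to $\mathcal I$. The *matricization* $[\![\mathcal A]\!]_{\mathcal I}$ is the matrix holding $\mathcal A_d$ in row $d_{\mathcal I}$ and column $d_{\mathcal I^c}$.

The tensor product is denoted by $\otimes$, and the entrywise product of vectors by $\circ$. The standard basis of $\mathbb R^r$ is $\mathbf e_1,\ldots,\mathbf e_r$, and $\mathbf 1$ is the all-ones vector. A vector or matrix is *positive* if all its entries are strictly positive.

A statement holds *almost always* if it fails only on a set of weights of Lebesgue measure zero. Beyond elementary linear algebra we use one standard fact: the zero set of a non-zero real polynomial has Lebesgue measure zero (see Caron and Traynor (2005)).

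## 4 Tree Decompositions

### 4.1 Mode Trees and Grid Tensors

The objects in this subsection are those of Cohen et al. (2018), in the case treated by their theorem, where the convolutional operator is multiplication.

**Definition 1.** A *binary mode tree* $T$ over $[N]$ is a rooted tree whose nodes are subsets of $[N]$. Its leaves are $\{1\},\ldots,\{N\}$, and every interior node $\nu$ is the disjoint union of its two children $C_{\mathrm I}(\nu)$ and $C_{\mathrm{II}}(\nu)$. The root is $[N]$ and has depth $0$.

Fix $r\in\mathbb N$ and vectors $\mathbf v^{(1)},\ldots,\mathbf v^{(M)}\in\mathbb R^r$, called *discretizers*. Each interior node $\nu$ has *weights* $\mathbf a^{\nu,\gamma,\mathrm I},\mathbf a^{\nu,\gamma,\mathrm{II}}\in\mathbb R^r$ for $\gamma\in[r]$. The *tree decomposition* assigns to every node $\nu$ tensors $\phi^{\nu,1},\ldots,\phi^{\nu,r}$, with one mode per element of $\nu$:

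$$
\begin{aligned}
\phi^{\{j\},\gamma}&=[v^{(1)}_\gamma,\ldots,v^{(M)}_\gamma]^\top\\
\phi^{\nu,\gamma}&=\sigma^{(\nu)}\Big(\Big(\sum_{\alpha=1}^r a^{\nu,\gamma,\mathrm I}_\alpha\,\phi^{C_{\mathrm I}(\nu),\alpha}\Big)\otimes\Big(\sum_{\alpha=1}^r a^{\nu,\gamma,\mathrm{II}}_\alpha\,\phi^{C_{\mathrm{II}}(\nu),\alpha}\Big)\Big)
\end{aligned}
\tag{1}
$$

Here $\sigma^{(\nu)}$ puts the modes in increasing order. The outputs are the *grid tensors* $\mathcal A^y=\phi^{[N],y}$, $y\in[r]$.

### 4.2 Messages

Let $W^{C_{\mathrm I}(\nu)}$ be the matrix whose row $\gamma$ is $\mathbf a^{\nu,\gamma,\mathrm I}$, and define $W^{C_{\mathrm{II}}(\nu)}$ likewise. The weights then amount to one arbitrary $r\times r$ matrix $W^\nu$ for each non-root node $\nu$.

Given $d\in[M]^N$, let $\mathbf h^\nu\in\mathbb R^r$ be the vector whose coordinate $\gamma$ is entry $d_\nu$ of $\phi^{\nu,\gamma}$. Read entry by entry, eq. 1 says:

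$$
\mathbf h^{\{j\}}=\mathbf v^{(d_j)},\qquad
\mathbf u^\nu:=W^\nu\mathbf h^\nu,\qquad
\mathbf h^\nu=\mathbf u^{C_{\mathrm I}(\nu)}\circ\mathbf u^{C_{\mathrm{II}}(\nu)},\qquad
\mathcal A^y_d=h^{[N]}_y
\tag{2}
$$

We call $\mathbf u^\nu$ the *message* that the non-root node $\nu$ sends to its parent. It depends on $d$ only through $d_\nu$.

## 5 Matricization Rank Analysis

The bounds are stated in terms of the following notion from Cohen et al. (2018).

**Definition 2.** The *tiling* $\Theta(\mathcal I)$ of a non-empty set $\mathcal I\subset[N]$ consists of the nodes of $T$ that are maximal among those contained in $\mathcal I$.

Any two nodes are nested or disjoint, so $\Theta(\mathcal I)$ is a partition of $\mathcal I$. For $\emptyset\ne\mathcal I\ne[N]$, we call the members of $\Theta(\mathcal I)\cup\Theta(\mathcal I^c)$ *tiles*. A *pair* is an element $(\nu,\nu')$ of $\Theta(\mathcal I)\times\Theta(\mathcal I^c)$ such that $\nu$ and $\nu'$ are siblings of depth greater than $1$. A tile has only one sibling, so it belongs to at most one pair.

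**Theorem 3 (Cohen et al. (2018)).** *Let $T$ be a binary mode tree over $[N]$, and let $\{\mathcal A^y\}_y$ be the grid tensors of its tree decomposition (eq. 1), with discretizers that span $\mathbb R^r$. Let $\mathcal I\subset[N]$ satisfy $\emptyset\ne\mathcal I\ne[N]$, and let $s$ be the number of pairs. Then, for all $y\in[r]$:*

- $\operatorname{rank}[\![\mathcal A^y]\!]_{\mathcal I}\le r^{\min\{|\Theta(\mathcal I)|,\,|\Theta(\mathcal I^c)|\}}$ *for every choice of weights;*
- $\operatorname{rank}[\![\mathcal A^y]\!]_{\mathcal I}\ge r^{s}$ *almost always.*

**Proof.** Fix $y$. The argument has three steps.

*Step 1: the matricization factors through a core.* Prune $T$ so that the tiles become its leaves, and let each tile send an arbitrary vector as its message. The output $h^{[N]}_y$ is linear in each of these vectors. Indeed, on its way to the root such a vector is only multiplied by weight matrices, and entrywise by vectors that do not depend on it.

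For $\alpha\in[r]^{\Theta(\mathcal I)}$ and $\beta\in[r]^{\Theta(\mathcal I^c)}$, let $K_{\alpha\beta}$ be the output when each $\nu\in\Theta(\mathcal I)$ sends $\mathbf e_{\alpha_\nu}$ and each $\nu\in\Theta(\mathcal I^c)$ sends $\mathbf e_{\beta_\nu}$. Expanding the true messages in the standard basis gives

$$
\mathcal A^y_d=\sum_{\alpha,\beta}\;
\underbrace{\prod_{\nu\in\Theta(\mathcal I)}u^\nu_{\alpha_\nu}(d_\nu)}_{=:\,P_{d_{\mathcal I},\,\alpha}}
\;\cdot\;K_{\alpha\beta}\;\cdot
\underbrace{\prod_{\nu\in\Theta(\mathcal I^c)}u^\nu_{\beta_\nu}(d_\nu)}_{=:\,Q_{d_{\mathcal I^c},\,\beta}}
$$

That is, $[\![\mathcal A^y]\!]_{\mathcal I}=PKQ^\top$. The core $K$ has size $r^{|\Theta(\mathcal I)|}\times r^{|\Theta(\mathcal I^c)|}$, which proves the upper bound.

*Step 2: invertible weights lose no rank.* Suppose every $W^\nu$ is invertible. We claim that as $d_\nu$ varies, the values of $\mathbf h^\nu$, and hence those of $\mathbf u^\nu$, span $\mathbb R^r$. At a leaf of $T$ this is the hypothesis on the discretizers. At an interior node the two incoming messages vary independently, and each spans $\mathbb R^r$ by induction. By bilinearity, the span of their entrywise products contains $\mathbf x\circ\mathbf 1=\mathbf x$ for every $\mathbf x\in\mathbb R^r$.

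The rows of $P$ are the vectors $\bigotimes_{\nu\in\Theta(\mathcal I)}\mathbf u^\nu(d_\nu)$, whose factors range independently over spanning sets. So $P$ has full column rank, as does $Q$, and $\operatorname{rank}[\![\mathcal A^y]\!]_{\mathcal I}=\operatorname{rank}K$.

*Step 3: the core has a diagonal submatrix.* For $a,b\in[r]^s$, let $D_{ab}$ be the output when the two tiles of the $i$'th pair send $\mathbf e_{a_i}$ and $\mathbf e_{b_i}$ respectively, and every unpaired tile sends $\mathbf e_y$. Then $D$ is an $r^s\times r^s$ submatrix of $K$. If $a_i\ne b_i$ for some $i$, the parent of that pair computes $\mathbf e_{a_i}\circ\mathbf e_{b_i}=\mathbf 0$, and the output vanishes. Hence $D$ is diagonal. By step 2, the lower bound holds wherever the following polynomial in the weights is non-zero:

$$
\prod_{\nu\ne[N]}\det W^\nu\;\cdot\prod_{a\in[r]^s}D_{aa}
\tag{3}
$$

It remains to see that no $D_{aa}$ is the zero polynomial. Take any positive weights. We check, from the bottom up, that in the computation of $D_{aa}$ every non-root interior node $\mu$ of the pruned tree sends a positive message. As $W^\mu$ is positive, it suffices that $\mathbf h^\mu$ be non-negative and non-zero.

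- If both children of $\mu$ are tiles, then by maximality they lie in different tilings. They thus form a pair, say the $i$'th, and $\mathbf h^\mu=\mathbf e_{a_i}$.
- Otherwise, $\mathbf h^\mu$ is the entrywise product of a positive vector with a positive vector or a basis vector.

A tile of depth $1$ is unpaired, so each child of the root sends either a positive vector or $\mathbf e_y$. Therefore $D_{aa}>0$.

The polynomial in eq. 3 is thus non-zero, and its zero set has measure zero. So does the union of these sets over $y\in[r]$. ∎

We now compare this argument with earlier ones, and identify the ingredients it shares with them.

Step 1 is the usual cut bound for tensor networks (see for example Cui et al. (2016)). Cohen et al. (2018) arrive at a middle factor of the same size, by matricizing eq. 1 and pulling matrices out through nested Kronecker products. They then start afresh for the lower bound. That part uses a lemma on maximal ranks, two normalizations of the discretizers, a second round of pulling out matrices, and a four-case weight assignment depending on $\mathcal I$, whose rank is computed as that of a Kronecker product. We cut the tree *after* each tile has applied its weight matrix. This makes $D$ diagonal for all weights, so one factorization serves both bounds, and what is left to check is the sign of a number.

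Steps 2 and 3 have precedents in phylogenetics. Sumner (2016) shows, for a related matrix, that subtrees lying on one side of the split do not affect the rank. Snyman et al. (2021) display a factorization with a diagonal middle factor for the four-leaf tree, a case studied earlier by Allman and Rhodes (2006). They also work with positive invertible matrices. For general trees, they obtain disjoint paths from a Menger-type theorem, marginalize the other leaves, and run an induction on the paths that moves the root. Levine et al. (2017) likewise use Menger's theorem, to build a weight assignment. Buczyńska (2018) proves a min-max relation between two kinds of cuts and then constructs a tensor inductively, in a format that allows arbitrary bilinear maps at the nodes. The proof above has no counterpart to these constructions.

Since our proof never adapts the weights to $\mathcal I$, it gives somewhat more than theorem 3.

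**Corollary 4.** *Assume that the discretizers span $\mathbb R^r$.*

- *If every $W^\nu$ is positive and invertible, the lower bound of theorem 3 holds for all $\mathcal I$ and $y$.*
- *Partition the non-root nodes into classes in any way, and require the nodes of each class to share one weight matrix. Theorem 3 remains true, with Lebesgue measure taken over the shared matrices.*

**Proof.** The polynomial in eq. 3 does not vanish at positive invertible weights, which is the first statement. The setting $W^\nu=\mathrm{Id}+\mathbf 1\mathbf 1^\top$ for all $\nu$ is of this kind, and respects every partition. So the polynomial remains non-zero when restricted to shared weights. ∎

The second statement covers ordinary convolutions, whose filters do not change over time. Cohen et al. (2018) discuss this case in a remark, but the assignment in their proof need not respect sharing.

The works on minimum cuts cited above determine ranks exactly in their settings, and one may wonder whether their heavier tools are the price of exactness. For the tree decomposition they are not. The exact exponent is computed by the following rule, which is the upward pass of the parsimony algorithm of Fitch (1971).

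**Definition 5.** Color the leaves in $\mathcal I$ red and those in $\mathcal I^c$ blue. An interior node with one red child and one blue child is a *clash*, and is colored white. Any other interior node is red if it has a red child, blue if it has a blue child, and white if both its children are white.

**Claim 6.** *In the setting of theorem 3, let $k$ be the number of clashes other than the root. Then $\operatorname{rank}[\![\mathcal A^y]\!]_{\mathcal I}\le r^k$ for all weights. Equality holds whenever every $W^\nu$ is positive and invertible, and it holds almost always.*

**Proof sketch** (full details are in app. A). Merge sibling leaves, two at a time. If their parent is not a clash, it becomes a new leaf and the matrix is unchanged. If it is a clash, then as in step 3 the matrix becomes block diagonal, with $r$ blocks that each come from a smaller tree. ∎

For example, let the interior nodes of $T$ be $[2],[3],\ldots,[6]$, and let $\mathcal I=\{1,3,5\}$. Theorem 3 places the rank almost always between $r$ and $r^3$. The clashes below the root are $[2]$ and $[4]$, so it is almost always $r^2$.

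## 6 Conclusion

We proved the rank bounds of Cohen et al. (2018) from three properties of the entrywise product: it is bilinear, it takes spanning sets to spanning sets, and it vanishes on distinct standard basis vectors. The first gives the core and the upper bound. The second shows that the core carries the whole rank, and the third exposes a diagonal submatrix. Because the weights are never adapted to the split, the argument applies unchanged to networks with shared filters.

## Appendix A. Deferred Proof of Claim 6

Fix $y$, and assume first that all weight matrices are positive and invertible. For the induction we allow more general inputs. Take a full binary tree with at least two leaves, each colored red, blue or white. Color its interior as in def. 5, and let $k$ count the non-root clashes. Each red or blue leaf carries a finite list of vectors spanning $\mathbb R^r$. Each white leaf carries a single non-negative, non-zero vector. The messages of a red or blue leaf therefore span $\mathbb R^r$, and the message of a white leaf is positive.

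The *table* of such a tree has a row for each choice of list items at the red leaves, and a column for each choice at the blue leaves. If a color is absent, there is a single row or column accordingly. Each entry is the $y$'th output of eq. 2, with the chosen vectors placed at the leaves. The matricization $[\![\mathcal A^y]\!]_{\mathcal I}$ is the table in which no leaf is white and every list consists of the discretizers.

We show that every table has rank $r^k$, by induction on the number of leaves. Choose two sibling leaves, with parent $\mu$ and weight matrices $W,W'$, and let $\mathbf x,\mathbf x'$ range over their lists.

- *$\mu$ is the root.* The entries are $(W\mathbf x)_y(W'\mathbf x')_y$, and they are not all zero. The table is an outer product, a single row or a single column. Its rank is $1$, and $k=0$.

- *$\mu$ is neither the root nor a clash.* Delete the two leaves, and give $\mu$ the list of all products $W\mathbf x\circ W'\mathbf x'$. Neither the table nor $k$ changes. The new list suits the color of $\mu$: products of two spanning lists span (as in step 2), products of a spanning list with a positive vector span, and the product of two positive vectors is positive. The inductive hypothesis applies.

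- *$\mu$ is a clash other than the root.* The output is linear in each leaf's vector. Appending a vector to a spanning list therefore only adds rows, or columns, that are linear combinations of existing ones. Comparing two spanning lists with their concatenation, we see that the rank does not depend on which is used. We may thus take the lists to be $(W^{-1}\mathbf e_a)_{a\in[r]}$ at the red leaf and $(W'^{-1}\mathbf e_b)_{b\in[r]}$ at the blue one. Then $\mathbf h^\mu=\mathbf e_a\circ\mathbf e_b$, so grouping rows by $a$ and columns by $b$ makes the table block diagonal. Block $a$ is the table of the smaller tree in which $\mu$ is a white leaf carrying $\mathbf e_a$. That tree has $k-1$ non-root clashes, so the total rank is $r\cdot r^{k-1}=r^k$.

Finally, the positive invertible weights form a non-empty open set, and the minors of $[\![\mathcal A^y]\!]_{\mathcal I}$ are polynomials in the weights. Any minor of size $r^k+1$ vanishes on this open set, hence identically. Some minor of size $r^k$ is a non-zero polynomial, hence is non-zero almost always. ∎
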